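# The Optimal Storage Policy in a Volatile Environment, up to a Bounded Shift

Claude

*Autonomous unpublished manuscript*

**Abstract**—A storage device is recharged at a bounded rate and used against compound Poisson energy deficits, with a strictly convex cost on the unserved part of each deficit. ParandehGheibi, Roozbehani, Ozdaglar and Dahleh showed that the optimal policy is generated by a one-dimensional kernel function. Their kernel is defined through the unknown value function, and its shape was established under smoothness and drift assumptions. We remove both assumptions and then identify the kernel. For every bounded shock distribution and every load, it is given by one scalar first-order ordinary differential equation, up to a shift of the storage level. The shift stays bounded as the capacity grows and as the discount rate tends to zero. For the average cost criterion the solution is an explicit integral. This integral gives the capacity needed for any reliability target within an explicit additive constant, and it yields a closed-form policy that meets the target with a bounded amount of extra capacity.

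**Index Terms**—Storage, Ramp Constraints, Reliability, Rationing, Lundberg Exponent

## I. Introduction

An operator who covers a sudden energy deficit from storage is left exposed to the next deficit, because storage refills slowly. When large blackouts are disproportionately costly, it pays to accept a small blackout now and keep a reserve. How large should this reserve be? How does it depend on the distribution of the shocks? And how much capacity does a prescribed level of reliability require?

We study these questions in the model of ParandehGheibi, Roozbehani, Ozdaglar and Dahleh [1] (see also the journal version [2]). Their main structural result [1, Theorem 5] states that, at storage level $s$, the optimal withdrawal against a shock of size $w$ is $[w-\phi(s-w)]^+$ for a kernel function $\phi$. They assume that the value function is continuously differentiable. If in addition the recharge rate is at least the mean deficit rate, they show that $\phi$ has three pieces and that the policy is monotone. The middle piece and the two break-points are expressed through the value function, which solves a nonlinear, nonlocal equation.

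We first prove this structure without either assumption (Theorems 1 and 2). Our main result, Theorem 3, then locates the whole kernel. We construct a kernel $\hat\phi$ from the model data by solving a scalar ordinary differential equation, and prove that
$$\hat\phi(p+K)\le\phi(p)\le\hat\phi(p-K)\qquad\text{for all }p.$$
One constant $K$ serves for all capacities and all discount rates in a bounded interval $[0,\theta_0]$. No scaling limit is taken, and the shock distribution may have atoms. Without discounting, Theorem 4 gives a closed form with explicit constants, a sizing rule, and an explicit policy with a performance guarantee.

The closest earlier formula is due to Ata, Harrison and Shepp [3]. They solve an average cost drift control problem for Brownian motion by an integral of the same form as (13) below, with a constant in the numerator, and they note that their formulas have no obvious discounted counterpart. Error bounds for diffusion approximations of controlled jump processes and Markov chains appear in [4]–[6]. Those approximations match two moments. In our problem, matching moments can misjudge the required capacity by an amount proportional to the capacity (Section IV). We match the two roots of the Lundberg equation instead, in the spirit of exponential fitting in numerical analysis [7].

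Lundberg exponents are classical in ruin theory [8], and Glasserman [9] used them to bound a single safety stock. Here there is a continuum of interacting reserve levels, each with its own exponent. The description of a policy by such levels is familiar from inventory rationing [10] and has been used for storage in [11]. In related energy harvesting models, [12] characterizes when the greedy policy is optimal, and [13] gives large-battery performance rates. We know of no earlier result that locates the optimal policy of the present model with an error bounded uniformly in the capacity.

Section II describes the model and Section III states the results. Section IV applies them to large capacities, and Section V concludes. All proofs are in the Appendix.

**Notation.** We write $[x]^+=\max\{0,x\}$ and $\log^+x=\log\max\{1,x\}$. The indicator of a set $A$ is $\mathbb I_A$, and its Lebesgue measure is $|A|$.

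## II. The Model

### A. Shocks and Storage

Deficits arrive at the times $t_1<t_2<\cdots$ of a Poisson process of rate $Q>0$. Their sizes $W_k$ are independent copies of a random variable $W\ge0$ with essential supremum $B\in(0,\infty)$, and are independent of the arrival times. Put
$$\bar F(x)=\mathbf P(W>x),\qquad m(x)=\mathbf E[W-x]^+ .$$
The storage level lies in $[0,\bar s]$ and rises at rate $r>0$ until the storage is full. When a shock $w$ finds the level $s$, the operator withdraws an amount $u\in[0,\min\{s,w\}]$, and a blackout of size $w-u$ occurs. The load $\rho=Q\,\mathbf E[W]/r$ is arbitrary. The drift assumption of [1] is $\rho\le1$.

### B. Reliability Metric

**Assumption 1.** The stage cost $g:[0,B]\to\mathbb R$ is increasing, strictly convex and continuously differentiable, with $g(0)=0$.

For a discount rate $\theta>0$, the value function is
$$C(s)=\inf\ \mathbf E\Big[\sum_{k\ge1}e^{-\theta t_k}g(W_k-u_k)\ \Big|\ s_0=s\Big],\tag{1}$$
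where the infimum is over causal policies. By $\theta=0$ we mean minimization of the long-run expected cost per unit time.

### C. Problem Formulation

We describe policies through the price of stored energy. At price $y\ge0$, the operator should tolerate blackouts up to the size
$$\psi(y)=|\{x\in[0,B]:g'(x)\le y\}|.$$
The function $\psi$ is continuous and nondecreasing. It inverts $g'$ on the range of $g'$, and $g(x)=\int_0^\infty[x-\psi(y)]^+dy$. Define the concave function
$$H(y)=Q\int_0^y m(\psi(\eta))\,d\eta-ry,\tag{2}$$
and the constants
$$\lambda_0=Q\,\mathbf E[g(W)],\qquad \lambda_\infty=\max_{y\ge0}H(y),\qquad \bar y=\frac{\lambda_0-\lambda_\infty}{r},\qquad \bar a=\psi(\bar y).\tag{3}$$
None of these depends on $\bar s$ or $\theta$. The number $\lambda_0=Q\int_0^\infty m(\psi(\eta))\,d\eta$ is the cost rate without storage.

Since $H(g'(B))=\lambda_0-rg'(B)$ and $H'(g'(B))=-r$, we have $\bar y<g'(B)$, and hence $\bar a<B$. Since $H(y)+ry<\lambda_0$ for $y<g'(B)$, the maximum of $H$ is attained in $[0,\bar y)$.

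The problem is to find, for each price $y$, the storage level at which the marginal value of stored energy equals $y$.

## III. Main Results

### A. Characterizations of the Value Function

Consider the Hamilton–Jacobi–Bellman equation on $[0,\bar s]$ in the form
$$\lambda(s)+rv(s)=Q\,\mathbf E\min_{0\le u\le\min\{s,W\}}\Big[g(W-u)+\int_{s-u}^sv(t)\,dt\Big],\tag{4}$$
with $\lambda'=-\theta v$ and $v(\bar s)=0$. For a continuous nonincreasing function $v\ge0$, its *reserve curve* is
$$S(y)=|\{s\in[0,\bar s]:v(s)>y\}|,\qquad y\ge0.$$

**Theorem 1.** *Let $\theta\ge0$ and $\bar s>0$.*

*(i) If $\theta>0$, then $C$ is continuously differentiable, and $v=-C'$, $\lambda=\theta C$ solve (4). If $\theta=0$, then (4) has a unique continuous solution, and the constant $\lambda$ is the optimal average cost. In both cases $v$ is Lipschitz and nonincreasing, and the minimizer in (4) is an optimal policy.*

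*(ii) The function $v$ is strictly decreasing, and $v(0)\le\bar y$. Thus its reserve curve $S$ is continuous, $S(0)=\bar s$, and $S=0$ on $[\bar y,\infty)$. Moreover,*
$$\lambda(s)-H(v(s))=L(s):=Q\int_{v(s)}^\infty m\big(\psi(y)+s-S(y)\big)\,dy>0.\tag{5}$$

### B. Characterizations of the Optimal Policy

Any reserve curve $S$ that vanishes at $g'(B)$ defines a kernel
$$\phi_S(p)=\min\{x\in[0,B]:\ x+p\ge S(g'(x))\},\qquad p\ge-B.\tag{6}$$
We set $\phi_S(p)=B$ for $p<-B$. From now on, $S$ is the curve of Theorem 1 and $\phi=\phi_S$. The next statement extends Theorems 4 and 5 of [1] to every load.

**Theorem 2.** *The minimizer in (4) is $\mu^*(s,w)=[w-\phi(s-w)]^+$, and it is nondecreasing in both arguments. With $b_0=-\psi(v(0))\ge-\bar a$ and $b_1=S(g'(0))$,*
$$\phi(p)=\begin{cases}-p,&-B\le p\le b_0,\\ \text{the unique root of }g'(x)=v(x+p),&b_0<p<b_1,\\ 0,&b_1\le p\le\bar s.\end{cases}\tag{7}$$

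It remains to find $S$. An operator who tolerates blackouts up to a fixed size $a\in[0,B)$ withdraws $[W-a]^+$ at each shock. The net outflow then has the cumulant generating function
$$\kappa_a(\gamma)=Q\big(\mathbf E\,e^{\gamma[W-a]^+}-1\big)-r\gamma.\tag{8}$$
This function is strictly convex, vanishes at $0$, and tends to $\infty$ in both directions. Hence the Lundberg equation $\kappa_a(\gamma)=\theta$ has two roots $\gamma_-(a)\le0\le\gamma_+(a)$, counted with multiplicity.

Let $\alpha(a)\gamma^2+\beta(a)\gamma$ be the quadratic that interpolates $\kappa_a$ at $0,\gamma_-,\gamma_+$, again with multiplicity. For $\theta>0$,
$$\alpha=\frac{\theta}{|\gamma_-\gamma_+|},\qquad \beta=-\alpha\,(\gamma_-+\gamma_+).\tag{9}$$
For $\theta=0$, put $\gamma(a)=\gamma_-(a)+\gamma_+(a)$. Then $\beta=Qm(a)-r$ and $\alpha=-\beta/\gamma(a)$, except that $\alpha=\kappa_a''(0)/2$ when $\gamma(a)=0$.

Write $\alpha_y=\alpha(\psi(y))$ and $\beta_y=\beta(\psi(y))$. The *reduced equation* asks for a positive function $\hat\ell$ on $[0,\bar y]$ such that
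$$\hat\ell'(y)=-\beta_y+\frac{\theta y\,\alpha_y}{\hat\ell(y)},\qquad \int_0^{\bar y}\frac{\alpha_y}{\hat\ell(y)}\,dy=\bar s.\tag{10}$$
It defines the reserve curve
$$\hat S(y)=\int_{\min\{y,\bar y\}}^{\bar y}\frac{\alpha_\eta}{\hat\ell(\eta)}\,d\eta\tag{11}$$
and the kernel $\hat\phi=\phi_{\hat S}$. Neither involves the value function.

**Theorem 3.** *Equation (10) has exactly one solution. For every $\theta_0>0$ there is a constant $K$, depending only on $Q$, $r$, the law of $W$, $\theta_0$ and $\bar a$, such that for all $\bar s>0$ and all $\theta\in[0,\theta_0]$,*
$$\sup_{y\ge0}|S(y)-\hat S(y)|\le K.\tag{12}$$
*Consequently, $\hat\phi(p+K)\le\phi(p)\le\hat\phi(p-K)$ for all $p\in[-B,\bar s]$.*

Reserve levels range over all of $[0,\bar s]$, so the error is a fraction $O(1/\bar s)$ of their range. The stage cost enters $K$ only through the number $\bar a$. No bound on the curvature of $g$ is needed.

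For $\theta=0$, the function $\hat\ell$ is a constant minus $H$, and it is natural to use the cost as the parameter. For $\lambda\in(\lambda_\infty,\lambda_0)$, put $y_\lambda=(\lambda_0-\lambda)/r$ and
$$\Sigma_\lambda(y)=\int_{\min\{y,y_\lambda\}}^{y_\lambda}\frac{\alpha_\eta}{\lambda-H(\eta)}\,d\eta.\tag{13}$$

**Theorem 4.** *Let $\theta=0$ and $K_0=B\big(3.2+\log^+(B\gamma(\bar a)/8)\big)$.*

*(i) The optimal average cost $\lambda$ for capacity $\bar s$ lies in $(\lambda_\infty,\lambda_0)$, and*
$$\Sigma_\lambda(y)-K_0\le S(y)\le\Sigma_\lambda(y)+B\qquad\text{for all }y\ge0.$$

*(ii) A target cost $\lambda\in(\lambda_\infty,\lambda_0)$ can be met if $\bar s\ge\Sigma_\lambda(0)+B$. No policy meets it if $\bar s<\Sigma_\lambda(0)-K_0$.*

*(iii) Let $V(a)<\infty$ be the total variation of $B\gamma(\cdot)-\log\alpha(\cdot)$ on $[a,\bar a]$. For a target $\lambda\in(\lambda_\infty,\lambda_0)$, define*
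$$S^\sharp(y)=\big(\Sigma_\lambda(y)+B+B\,V(\psi(y))\big)\quad\text{for }y<y_\lambda,\qquad S^\sharp(y)=0\quad\text{for }y\ge y_\lambda .$$
*With capacity $S^\sharp(0)$, the policy $[w-\phi_{S^\sharp}(s-w)]^+$ has average cost at most $\lambda$.*

Thus the explicit policy uses at most $K_0+B+BV(0)$ more capacity than the best possible policy, however demanding the target is.

As an example, take $W\equiv1$, $Q=r=1$ and $g(x)=x^3$, which are data used in the experiments of [1]. Then $\bar a=1/\sqrt3$ and $\gamma(\bar a)<8$. For every target, the required capacity lies between $\Sigma_\lambda(0)-3.2$ and $\Sigma_\lambda(0)+1$.

## IV. The Effect of Storage Size

The dependence on capacity and load was explored numerically in [1]. Since our errors are bounded, the large-capacity behavior can be read from (10) and (13).

**Corollary 1.** *Let $\bar s\to\infty$.*

*(i) If $\theta=0$, $\rho<1$ and $\int_0^{\bar y}\psi(y)\,dy/y<\infty$, then $\lambda=\exp(-\gamma(0)\bar s+O(1))$.*

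*(ii) If $\theta=0$, $\rho=1$, $\mathbf P(W>0)=1$ and $g(x)=x^d$ with $d>1$, then*
$$\lambda\sim(d-1)\,Q\Big(\frac{\pi\,\mathbf E[W^2]}{2\bar s\,\sin(\pi/d)}\Big)^{d}.$$

*(iii) Let $\rho>1$ and $\theta\bar s^3\to\tau\in[0,\infty)$. Define $a^*$ by $Qm(a^*)=r$. Suppose that $\bar F$ is continuous at $a^*$ and that $g''(a^*)$ exists and is positive. Put*
$$\varsigma=\mathbf E[(W-a^*)^2\mid W>a^*],\qquad A=\tfrac12Q\bar F(a^*)g''(a^*)\varsigma^2 .$$
*Let $f$ be the positive eigenfunction of $f\mapsto-Af''+\tau g'(a^*)\,t f$ on $[0,1]$ with $f(0)=f(1)=0$. Then, for $0<t<1$,*
$$\phi(t\bar s)=a^*+\frac{\varsigma}{\bar s}\,\frac{f'(t)}{f(t)}+o(1/\bar s).$$

Part (iii) concerns negative drift, where the three-piece description in [1] does not apply. It shows that discounting starts to change the $1/\bar s$ term of the kernel at capacities of order $\theta^{-1/3}$. For $\tau=0$ we have $f(t)=\sin\pi t$, and for $\tau>0$ the function $f$ is a combination of Airy functions.

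Part (i) shows why the choice of $\alpha$ matters. Suppose that $\alpha(a)$ in (13) is replaced by the usual diffusion coefficient $\kappa_a''(0)/2$. The same computation then gives the exponent $2|\kappa_0'(0)|/\kappa_0''(0)$. This is strictly larger than $\gamma(0)$, because $\kappa_0$ exceeds its second-order Taylor polynomial on $(0,\infty)$. The resulting error in capacity grows linearly in $\bar s$.

## V. Conclusions

The kernel representation of the optimal policy holds at every load, and the kernel is determined up to a bounded shift by a scalar differential equation. The shock distribution enters the coefficients of that equation through two Lundberg roots. For the average cost, this gives a sizing rule and an explicit policy, both accurate to an additive constant. We have not optimized the constants. The performance guarantee of Theorem 4(iii) is proved only for $\theta=0$, and all our arguments use the boundedness of the shocks.

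## Appendix

**Lemma 1.** *Let $v\ge0$ be any continuous nonincreasing function on $[0,\bar s]$, with reserve curve $S$. Then the right side of (4) equals*
$$rv(s)+H(v(s))+Q\int_{v(s)}^\infty m\big(\psi(y)+s-S(y)\big)\,dy.$$

*Proof.* Fix $s$ and $w$, and put $D(y)=[s-S(y)]^+$. For every feasible $u$,
$$g(w-u)+\int_{s-u}^sv=\int_0^\infty\big([w-u-\psi(y)]^++[u-D(y)]^+\big)dy\ \ge\int_0^\infty[w-\psi(y)-D(y)]^+dy.$$
The function $D$ is nondecreasing and right-continuous. Let $y_1$ be the least $y\ge0$ with $\psi(y)+D(y)\ge w$, and take $u=w-\psi(y_1)$. Then $D(y_1-)\le u\le D(y_1)$, where $D(0-)=0$, so $u$ is feasible.

The quantities $w-u-\psi(y)$ and $u-D(y)$ are both nonnegative for $y<y_1$ and both nonpositive for $y\ge y_1$. Hence equality holds for this $u$. Now take expectations, and note that $D(y)=0$ for $y<v(s)$ and $D(y)=s-S(y)$ otherwise. ∎

**Proof of Theorem 1.** *Part (i).* Let $\theta>0$. By standard discounted dynamic programming (cf. [1, Theorem 1]), $C$ is the fixed point of the contraction
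$$(TC)(s)=\int_0^\infty Qe^{-(Q+\theta)t}J(\min\{s+rt,\bar s\})\,dt,$$
where
$$J(s)=\mathbf E\min_{0\le u\le\min\{s,W\}}[g(W-u)+C(s-u)].$$
If $C$ is continuous, convex and nonincreasing, then so is $J$. So is $TC$, because a convex nonincreasing function of a concave function is convex. The fixed point therefore has these three properties. Substituting $s+rt$ as the variable of integration shows that $C$ is continuously differentiable, with $rC'=(Q+\theta)C-QJ$ and $C'(\bar s)=0$. This is (4).

The choice $u=0$ gives $0\le\lambda+rv\le\lambda_0$. If $u$ is optimal at $s'>s$, then $\min\{u,s\}$ is feasible at $s$. This shows that $J$ is Lipschitz with constant $\max\{g'(B),\lambda_0/r\}$. Hence $v$ is Lipschitz, uniformly for $\theta$ in bounded sets. Letting $\theta\downarrow0$ along a subsequence, the Arzelà–Ascoli theorem gives a Lipschitz nonincreasing solution of (4) for $\theta=0$.

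For any continuous solution with $\theta=0$, apply Dynkin's formula to the bounded function $s\mapsto\int_s^{\bar s}v$, whose derivative vanishes at $\bar s$. It shows that every policy has average cost at least $\lambda$, with equality for the minimizer in (4). So $\lambda$ is unique. Two solutions then satisfy $r|v_1-v_2|(s)\le Q\int_0^s|v_1-v_2|$, and they coincide by Gronwall's inequality.

*Part (ii).* The equality in (5) is Lemma 1. Define
$$\ell(y)=\lambda(S(y))-H(y).$$
For $y\le v(0)$ we have $\ell(y)=L(S(y))\ge0$. At $s=0$, equation (4) reads $\lambda(0)+rv(0)=\lambda_0$. Therefore
$$\ell(y)=r(y-v(0))+Q\int_y^\infty m(\psi(\eta))\,d\eta\ge0\qquad\text{for }y\ge v(0).\tag{14}$$
It follows that $\lambda(0)\ge\lambda(S(y))\ge H(y)$ for all $y$. Hence $\lambda(0)\ge\lambda_\infty$ and $v(0)\le\bar y$.

We next derive an identity that is also used later. Put $\nu=-v'$ and $a(s)=\psi(v(s))\le\bar a$. For $f\in C^1[0,B]$, let
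$$\Phi_f(b)=Q\int_0^Bf(z)\bar F(b+z)\,dz,\qquad N_f(s)=\int_{v(s)}^\infty\Phi_f\big(\psi(y)+s-S(y)\big)\,dy.$$
Thus $N_1=L$. Integration by parts shows that $\Phi_f$ is Lipschitz, with $\Phi_f'=-Qf(0)\bar F-\Phi_{f'}$ almost everywhere. Write
$$N_f(s)=\int_0^\infty\Phi_f\big(\psi(y)+[s-S(y)]^+\big)dy-\int_0^{v(s)}\Phi_f(\psi(y))\,dy.$$
By Fubini's theorem, $N_f$ is Lipschitz, and almost everywhere
$$N_f'=-N_{f'}-f(0)\,n+\Phi_f(a)\,\nu,\qquad n(s):=Q\int_{v(s)}^\infty\bar F\big(\psi(y)+s-S(y)\big)dy.\tag{15}$$
On the other hand, (5) gives $L'=-\theta v+(Qm(a)-r)\nu$. Comparing with (15) for $f=1$, we obtain
$$n=r\nu+\theta v\quad\text{almost everywhere}.\tag{16}$$

Suppose now that $v$ is constant on some interval. Let $s_0$ be the infimum of the left endpoints of such intervals, and let $y_0=v(s_0)$. Then $S$ is continuous on $[y_0,\infty)$ and $S(y_0)=s_0$. By (16), there are points $s<s'$ in $[s_0,s_0+B-\bar a)$ with $v(s)=v(s')\le y_0$ and $n(s)=n(s')$.

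The function $\xi=\psi-S$ is continuous on $[y_0,\infty)$. It satisfies $\xi(y_0)<B-s'$ and equals $B$ for large $y$. So $\xi+s<B<\xi+s'$ on an interval, and there $\bar F(\xi+s)>0=\bar F(\xi+s')$. Since $\bar F$ is nonincreasing, this gives $n(s)>n(s')$, a contradiction.

Hence $v$ is strictly decreasing and $S$ is continuous. Finally $L(s)>0$, because the integrand in (5) tends to $m(a(s))>0$ as $y\downarrow v(s)$. By (14), we also have $\ell>0$ on $[0,\bar y]$. ∎

**Proof of Theorem 2.** As in [1], put $x=w-u$ and $p=s-w$. We must minimize the strictly convex function $g(x)+\int_{x+p}^{\bar s}v$ over $[-p]^+\le x\le w$. Its derivative $g'(x)-v(x+p)$ is nonnegative exactly when $x+p\ge S(g'(x))$, that is, when $x\ge\phi(p)$. Since $\phi(p)\ge[-p]^+$, the minimizer is $\min\{\phi(p),w\}$. This argument applies to any $v$ as in Lemma 1 with $v(0)\le\bar y$.

By (6), $\phi(p)=0$ exactly when $p\ge b_1$. Also, $\phi(p)=-p$ exactly when $p\le0$ and $g'(-p)\ge v(0)$, that is, when $p\le b_0$. Between these points, the derivative is negative to the left of $\phi(p)$ and nonnegative at $\phi(p)$, so it vanishes there. This proves (7).

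Let $p_1<p_2$. By (6), $\phi(p_2)\le\phi(p_1)$. Moreover, $x=\min\{B,\phi(p_2)+p_2-p_1\}$ satisfies the constraint in (6) for $p_1$. Hence $0\le\phi(p_1)-\phi(p_2)\le p_2-p_1$, which gives both monotonicity claims. ∎

In the next two lemmas and in the proof of Theorem 3, we assume $\theta\in[0,\theta_0]$. The letter $K$ denotes constants with the dependence allowed in Theorem 3, and its value may change from line to line. Put $q=2(Q+\theta_0)/r$, and let $\Gamma>0$ solve $\kappa_{\bar a}(\Gamma)=\theta_0$. For $a\in[0,\bar a]$,
$$\kappa_a(-q)-\theta\ge rq/2,\qquad \kappa_a(\Gamma)-\theta\ge0.\tag{17}$$
In particular, $-q<\gamma_-\le\gamma_+\le\Gamma$.

**Lemma 2.** *On $[0,\bar a]$, the roots $\gamma_\pm$ are continuous and nondecreasing, $1/K\le\alpha\le K$, and $|\beta|\le K$. With $\chi(a)=a+\gamma_-(a)+\gamma_+(a)$,*
$$|\alpha(a)-\alpha(a')|+|\beta(a)-\beta(a')|\le K|\chi(a)-\chi(a')|.\tag{18}$$
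*Moreover, there is a random variable $Z_a\in[0,B]$, with a density $k_a\le K$, such that*
$$Qm(a+x)=\alpha\,k_a(x)+\beta\,\mathbf P(Z_a>x)-\theta\,\mathbf E[Z_a-x]^+\qquad(x>0),\tag{19}$$
$$Qm(a)-r=\beta-\theta\,\mathbf E[Z_a].\tag{20}$$

*Proof.* For $\gamma\ne0$, the Lundberg equation reads
$$Q\int_0^Be^{\gamma z}\bar F(a+z)\,dz-r-\theta/\gamma=0.\tag{21}$$
The left side is continuous and nonincreasing in $a$, and strictly increasing in $\gamma$ on each half-line. If $\theta=0$, it is strictly increasing on the whole line, and its zero is $\gamma(a)$. This proves the claims about $\gamma_\pm$.

Let $U=[W-a]^+$, let $\mathcal D=(\partial-\gamma_-)(\partial-\gamma_+)$, and let $G(t)=\int_0^te^{\gamma_+x+\gamma_-(t-x)}dx$. By variation of constants, every $f\in C^2[0,B]$ can be written as
$$f(t)=f_0(t)+\int_0^tG(t-z)\,\mathcal Df(z)\,dz,$$
where $\mathcal Df_0=0$, $f_0(0)=f(0)$ and $f_0'(0)=f'(0)$. The functional on the left of (22) vanishes at $f_0$, by the definition of $\gamma_\pm$. Hence
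$$Q\,\mathbf E[f(U)-f(0)]-rf'(0)-\theta f(0)=\int_0^B\mathcal Df(z)\,j(z)\,dz,\tag{22}$$
where $j(z)=Q\,\mathbf E[G([U-z]^+)]$ is continuous and nonnegative on $[0,\infty)$ and vanishes for $z\ge B$.

For $f(z)=e^{\gamma z}$, equation (22) gives $\kappa_a(\gamma)-\theta=(\gamma-\gamma_-)(\gamma-\gamma_+)\int e^{\gamma z}j(z)\,dz$. So the quadratic $\theta+(\gamma-\gamma_-)(\gamma-\gamma_+)\int j$ interpolates $\kappa_a$ at $0,\gamma_-,\gamma_+$. Therefore
$$\alpha=\int_0^Bj=Q\,\mathbf E\int_0^UG(t)\,dt,\qquad \alpha\mathcal D=\alpha\partial^2+\beta\partial-\theta.\tag{23}$$
This expression for $\alpha$ is Lipschitz in $(a,\gamma_-,\gamma_+)$, and is bounded above and away from zero, on $[0,\bar a]\times[-q,\Gamma]^2$. Since $\beta=-\alpha(\gamma_-+\gamma_+)$ and the three terms of $\chi$ are nondecreasing, (18) follows.

Put $k_a=j/\alpha$ on $[0,\infty)$ and $k_a=0$ elsewhere. Then (20) is (22) with $f(z)=z$. Equation (19) follows from (22) by mollifying $f(z)=[z-x]^+$. ∎

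**Lemma 3.** *If $y,y'\in[0,\bar y]$ and $|S(y)-S(y')|\le B$, then $|y-y'|\le K\ell(y)$.*

*Proof.* Let $M_\gamma=N_f$ for $f(z)=e^{\gamma z}$. For $\gamma\ne0$, let $R_\gamma=M_\gamma+\theta v/\gamma$. By (15) and (16),
$$R_\gamma'=-\gamma R_\gamma+\frac{\kappa_{a(s)}(\gamma)-\theta}{\gamma}\,\nu.\tag{24}$$
Let $s\le s'\le s+B$ be points of $[0,\bar s]$.

By (17), $(e^{-qs}R_{-q})'\le-\frac r2e^{-qs}\nu$. Since $R_{-q}(\bar s)\ge0$, we have $R_{-q}\ge0$ everywhere. Since also $R_{-q}\le L-\theta v/q$, we obtain
$$\theta v\le qL,\qquad v(s)-v(s')\le\frac2re^{qB}L(s).$$
By (17) again, $e^{\Gamma s}R_\Gamma$ is nondecreasing. Also $L\le R_\Gamma\le(e^{\Gamma B}+q/\Gamma)L$. Hence $L(s)\le KL(s')$.

It remains to cover prices above $v(0)$. From $L(0)=Q\int_{v(0)}^\infty m(\psi(\eta))\,d\eta$ and (14),
$$\bar y-v(0)\le\frac{L(0)}{Qm(\bar a)},\qquad L(0)\le\max\{1,\rho\}\,\ell(y)\quad\text{for }y\ge v(0).$$
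Now let $s\le s'$ be the two numbers $S(y),S(y')$. These bounds give
$$|y-y'|\le v(s)-v(s')+\mathbb I_{\{s=0\}}(\bar y-v(0))\le KL(s)\le KL(S(y))\le K\ell(y).\qquad∎$$

**Proof of Theorem 3.** We smooth the true reserve curve with the variables $Z_a$. The smoothed curve solves the reduced equation up to an error with bounded integral, and a stability argument then finishes the proof.

*Step 1: The reduced equation.* Let $\theta>0$, and solve the differential equation in (10) from $\hat\ell(0)=c>0$. At a first point $y>0$ with $\hat\ell(y)=\theta y/q$, we would have
$$\hat\ell'(y)-\frac\theta q=\frac{\alpha_yq^2-\beta_yq-\theta}{q}=\frac{\alpha_y(q+\gamma_-)(q+\gamma_+)}{q}>0,$$
which is impossible. Hence
$$\hat\ell(y)>\theta y/q.\tag{25}$$
It follows that $|\hat\ell'|\le K$ and that the solution exists on $[0,\bar y]$. Solutions are continuous and strictly increasing in $c$, and $|\hat\ell(y)-c|\le Ky$. So the integral in (10) decreases continuously from $\infty$ to $0$ as $c$ runs over $(0,\infty)$.

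For $\theta=0$ we have $\hat\ell=c-H$ with $c>\lambda_\infty$. The integral again decreases from $\infty$ to $0$, because $H$ is Lipschitz and attains its maximum in $[0,\bar y)$. In both cases (10) has exactly one solution, and it satisfies (25).

*Step 2: Smoothing.* For $\eta\in[0,\bar y]$, let $X_\eta=S(\eta)+Z_{\psi(\eta)}$. For $\sigma\ge0$, define
$$\tilde v(\sigma)=\int_0^{\bar y}\mathbf P(X_\eta>\sigma)\,d\eta,\qquad \tilde\lambda(\sigma)=\lambda(\bar s)+\theta\int_0^{\bar y}\mathbf E[X_\eta-\sigma]^+d\eta,$$
$$\tilde\ell(\sigma)=\tilde\lambda(\sigma)-\int_0^{\tilde v(\sigma)}\beta_\eta\,d\eta.$$
These functions are Lipschitz, $\tilde\lambda'=-\theta\tilde v$, and almost everywhere
$$\tilde\nu(\sigma):=-\tilde v'(\sigma)=\int_0^{\bar y}k_{\psi(\eta)}(\sigma-S(\eta))\,d\eta.$$
We have $\tilde v(0)=\bar y$, and the first zero $\sigma^*$ of $\tilde v$ lies in $[\bar s,\bar s+B]$. In the rest of the proof, $\sigma\in[0,\sigma^*]$ and $y=\tilde v(\sigma)$.

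Since $0\le Z_a\le B$, we have $y\ge v(\sigma)$ if $\sigma\le\bar s$, and $y\le v(\sigma-B)$ if $\sigma>B$. Thus in all cases
$$\sigma-B\le S(y)\le\sigma.\tag{26}$$
The relation $\lambda'=-\theta v$ gives, for every price $\eta_0\ge0$,
$$\lambda(S(\eta_0))=\lambda(\bar s)+\theta\int_0^{\eta_0}(S(\eta)-S(\eta_0))\,d\eta.\tag{27}$$
By (20), $\beta_\eta=H'(\eta)+\theta\,\mathbf E[Z_{\psi(\eta)}]$. Together with (26) and (27), this gives
$$\tilde\ell(\sigma)\ge\lambda(\bar s)-H(y)+\theta\int_0^y(S(\eta)-\sigma)\,d\eta\ge\ell(y)-\theta yB.$$
By (25), it follows that
$$\ell(y)\le(1+qB)\max\{\hat\ell(y),\tilde\ell(\sigma)\}.\tag{28}$$

*Step 3: Consistency.* Let $B<\sigma<\bar s$, and put
$$I(\eta)=\alpha_\eta k_{\psi(\eta)}(\sigma-S(\eta))+\beta_\eta\mathbf P(X_\eta>\sigma)-\theta\,\mathbf E[X_\eta-\sigma]^+ .$$
For $\eta>v(\sigma)$, equation (19) gives $I(\eta)=Qm(\psi(\eta)+\sigma-S(\eta))$. Prices above $\bar y$ contribute nothing to (5), since $\sigma>B$. So $\int_{v(\sigma)}^{\bar y}I=L(\sigma)$.

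For $\eta<v(\sigma)$, equation (20) gives $I(\eta)=H'(\eta)-\theta(S(\eta)-\sigma)$. So $\int_0^{v(\sigma)}I=H(v(\sigma))-\lambda(\sigma)+\lambda(\bar s)$, by (27).

Adding the two integrals and using (5), we obtain the exact identity $\int_0^{\bar y}I=\lambda(\bar s)$. By the definition of $y$, we also have $\int_0^{\bar y}\big(\mathbf P(X_\eta>\sigma)-\mathbb I_{\{\eta<y\}}\big)d\eta=0$. Together these give
$$\begin{aligned}\tilde\ell(\sigma)-\alpha_y\tilde\nu(\sigma)={}&\int_0^{\bar y}(\alpha_\eta-\alpha_y)\,k_{\psi(\eta)}(\sigma-S(\eta))\,d\eta\\&+\int_0^{\bar y}(\beta_\eta-\beta_y)\big(\mathbf P(X_\eta>\sigma)-\mathbb I_{\{\eta<y\}}\big)d\eta.\end{aligned}$$
Both integrands vanish outside $[v(\sigma),v(\sigma-B)]$. This interval contains $y$, and by Lemma 3 its length is at most $K\ell(y)$. Hence, by (18),
$$|\tilde\ell(\sigma)-\alpha_y\tilde\nu(\sigma)|\le K\omega(\sigma)\,\ell(y),\qquad \omega(\sigma)=\chi(a(\sigma-B))-\chi(a(\sigma)).\tag{29}$$
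Since $\chi(a(\cdot))$ is monotone, the integral of $\omega$ over $B<\sigma<\bar s$ is at most $B(\chi(\bar a)-\chi(0))\le K$.

*Step 4: One-sided bounds.* Define the Lipschitz functions
$$\delta(\sigma)=\hat S(\tilde v(\sigma))-\sigma,\qquad \Lambda(\sigma)=\hat\ell(\tilde v(\sigma))-\tilde\ell(\sigma).$$
Then $\delta(0)=0$ and $|\delta(\sigma^*)|\le B$. By (10) and (11), almost everywhere
$$\delta'=\frac{\alpha_y\tilde\nu}{\hat\ell(y)}-1,\qquad \Lambda'=-\theta\,\tilde v\,\delta'.\tag{30}$$
We claim that there is a function $\mathcal E\ge0$ with $\int_0^{\sigma^*}\mathcal E\le K$ such that, almost everywhere,
$$\delta'\le\mathcal E\ \text{ where }\Lambda\ge0,\qquad \delta'\ge-\mathcal E\ \text{ where }\Lambda\le0.\tag{31}$$

First let $B<\sigma<\bar s$. If $\Lambda\ge0$, then (28) and (29) give
$$\delta'\le\frac{\alpha_y\tilde\nu-\tilde\ell}{\hat\ell(y)}\le K\omega.$$
If $\Lambda\le0$, then $\tilde\ell\ge\hat\ell(y)>0$, and they give
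$$\delta'\ge\frac{\alpha_y\tilde\nu-\tilde\ell}{\tilde\ell}\ge-K\omega.$$
So we may take $\mathcal E=K\omega$ on this interval.

The remaining points lie in $[0,\min\{B,\sigma^*\}]$ or in $[\bar s,\sigma^*]$. We always have $\delta'\ge-1$, and (28) gives $\delta'\le K\tilde\nu/\ell(y)$ where $\Lambda\ge0$. So we may take $\mathcal E=1+K\tilde\nu/\ell(\tilde v)$ there. By (26), $\tilde v$ maps each of these two intervals onto a price interval $Y$ on which $S$ varies by at most $B$. Lemma 3 gives $|Y|\le K\min_Y\ell$, so $\int_Ydy/\ell(y)\le K$. This proves the claim.

*Step 5: Stability.* If $\theta>0$ and $\Lambda$ has a zero in $[0,\sigma^*]$, let $\sigma_1$ be its last zero. Otherwise put $\sigma_1=0$. In either case $\Lambda$ does not change sign on $[\sigma_1,\sigma^*]$, since for $\theta=0$ it is constant.

Suppose that $\sigma_1>0$, and let $\sigma<\sigma_1$. Since $1/\tilde v$ is nondecreasing, (30) and integration by parts give
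$$\int_0^\sigma\operatorname{sgn}(\Lambda)\,\delta'=-\int_0^\sigma\frac{|\Lambda|'}{\theta\tilde v}\ \ge\ -\frac{|\Lambda(\sigma)|}{\theta\tilde v(\sigma)}\ \ge\ -\int_\sigma^{\sigma_1}|\delta'|.$$
The last step uses $\Lambda(\sigma_1)=0$ and (30). Letting $\sigma\uparrow\sigma_1$, we see that $\operatorname{sgn}(\Lambda)\delta'$ has a nonnegative integral over $[0,\sigma_1]$. So its negative part has no larger integral than its positive part. By (31), the positive part is at most $\mathcal E$, and $|\delta'|\le\mathcal E$ where $\Lambda=0$. Therefore
$$\int_0^{\sigma_1}|\delta'|\le2\int_0^{\sigma_1}\mathcal E.$$

On $[\sigma_1,\sigma^*]$, one of the two inequalities in (31) holds throughout. Integrating it forward from $\sigma_1$ bounds $\delta$ on one side, and integrating it backward from $\sigma^*$ bounds $\delta$ on the other. Altogether,
$$\sup|\delta|\le B+2\int_0^{\sigma^*}\mathcal E\le K.$$
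Every $y\in[0,\bar y]$ equals $\tilde v(\sigma)$ for some $\sigma$, so (26) gives $|\hat S(y)-S(y)|\le K+B$. Both curves vanish above $\bar y$. This proves (12), and the bounds on $\phi$ follow from (6). ∎

**Proof of Theorem 4.** *Part (i).* Since $\ell>0$ on $[0,\bar y]$ and $v(0)>0$, we have $\lambda_\infty<\lambda<\lambda_0$. Also $v(0)=y_\lambda$.

By its definition, $M_\gamma(s)/L(s)$ is, as a function of $\gamma$, the moment generating function of a probability law on $[0,B]$ with a nonincreasing density. Let $\Psi(s,\gamma)$ be its logarithm, and put
$$\Theta(s,\gamma)=\frac{\Psi(s,\gamma)}{\gamma}=\int_0^1\Psi_\gamma(s,t\gamma)\,dt,$$
where subscripts on $\Psi$ and $\Theta$ denote partial derivatives. We have $0\le\Psi_\gamma\le B$ and $0\le\Psi_{\gamma\gamma}\le B^2/4$. Since also $\gamma\Theta_\gamma=\Psi_\gamma-\Theta$, it follows that
$$0\le\Theta\le B,\qquad 0\le\Theta_\gamma\le\min\{B^2/8,\ B/|\gamma|\}.$$
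For $\gamma<0$, put $x=B|\gamma|$. Because the density is nonincreasing, $e^\Psi\ge(1-e^{-x})/x\ge1/(1+x)$. Thus $\Theta_\gamma\le-\Psi/\gamma^2\le\log(1+x)/\gamma^2$. Combining these bounds,
$$\int_{-\infty}^{\gamma(\bar a)}\sup_s\Theta_\gamma\,d\gamma\le B\Big(\frac12+\int_4^\infty\frac{\log(1+x)}{x^2}dx+1+\log^+\frac{B\gamma(\bar a)}8\Big)\le K_0-B.\tag{32}$$
Here the integral over $[4,\infty)$ equals $\frac14\log5+\log\frac54<0.63$.

Let $\Xi(s,\gamma)=\kappa_{a(s)}(\gamma)/(\gamma M_\gamma(s))$, which extends smoothly in $\gamma$ through $0$. By (15) and (16) with $\theta=0$,
$$\Theta_s(s,\gamma)=-1+\nu(s)\,\frac{\Xi(s,\gamma)-\Xi(s,0)}{\gamma}.$$
The quotient is jointly continuous in $(s,\gamma)$. At $\gamma=\gamma(a(s))$ it equals $\alpha(a(s))/L(s)$. Indeed, if $\gamma(a(s))\neq0$, then $\Xi$ vanishes there and $\Xi(s,0)=\beta/L$. If $\gamma(a(s))=0$, the quotient is $\kappa_{a(s)}''(0)/(2L)$.

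The path $\gamma^*(s)=\gamma(a(s))$ is continuous and nonincreasing, and $\Theta_\gamma$ is jointly continuous. Sum the increments of $\Theta(s,\gamma^*(s))$ over finer and finer partitions, and use $L=\lambda-H(v)$. This gives
$$\Sigma_\lambda(v(s))-s=\Theta(s,\gamma^*(s))-\Theta(0,\gamma^*(0))+\int_0^s\Theta_\gamma(t,\gamma^*(t))\,|d\gamma^*(t)|.$$
By (32), the right side lies in $[-B,K_0]$. This proves (i) for $y\le y_\lambda$. For larger $y$, both curves vanish.

*Part (ii).* Take $y=0$ in (i), and note that $\Sigma_\lambda(0)$ is strictly decreasing in $\lambda$.

*Part (iii).* By Lemma 2, $V$ is finite, continuous and nonincreasing. So $S^\sharp$ is the reserve curve of a continuous nonincreasing function $v^\sharp$ on $[0,S^\sharp(0)]$ that vanishes at the right endpoint. Let $L^\sharp$ be the integral in (5), formed with $v^\sharp$ and $S^\sharp$. The stated policy is the minimizer in (4) for $v^\sharp$, by the proof of Theorem 2. By Lemma 1 and Dynkin's formula, it therefore suffices to prove that
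$$L^\sharp(s)\le\lambda-H(v^\sharp(s))\quad\text{for all }s.$$

If $v^\sharp(s)=y_\lambda$, then $L^\sharp(s)\le Q\int_{y_\lambda}^\infty m(\psi(\eta))\,d\eta=\lambda-H(y_\lambda)$.

Otherwise $s=S^\sharp(y)>B$ with $y<y_\lambda$, and only prices $\eta\in(y,y_\lambda)$ contribute to $L^\sharp(s)$. Put
$$a=\psi(y),\quad a'=\psi(\eta),\quad x=\Sigma_\lambda(y)-\Sigma_\lambda(\eta),\quad \Delta=V(a)-V(a').$$
Then $d\eta=(\lambda-H(\eta))\,dx/\alpha(a')$ and $\frac{d}{dx}\log(\lambda-H(\eta))=\gamma(a')$. Since $\gamma(\cdot)$ is nondecreasing,
$$\lambda-H(\eta)\le(\lambda-H(y))\,e^{\gamma(a')x}.$$
The inequality $m\le B\bar F=-Bm'$ gives $m(a'+x+B\Delta)\le m(a+x)e^{-\Delta}$. For $x\le B$, the definition of $V$ gives
$$e^{-\Delta}\,\frac{e^{\gamma(a')x}}{\alpha(a')}\le\frac{e^{\gamma(a)x}}{\alpha(a)}.$$
Therefore
$$L^\sharp(s)\le(\lambda-H(y))\,\frac Q{\alpha(a)}\int_0^Bm(a+x)e^{\gamma(a)x}dx=\lambda-H(y),$$
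where the equality is (23) with $\theta=0$. ∎

**Proof of Corollary 1.** Constants may now depend on $g$. In (i) and (ii), Theorem 4 gives $\bar s=\Sigma_\lambda(0)+O(1)$, so $\lambda\to\lambda_\infty=0$.

*Part (i).* Here $-r\le H'\le H'(0)<0$ and $\alpha_y=-H'(y)/\gamma(\psi(y))$. The left side of (21) is Lipschitz in $a$, and its derivative in $\gamma$ is bounded away from zero on the relevant compact set. Hence $|1/\gamma(a)-1/\gamma(0)|=O(a)$. Also $-H'(y)/(\lambda-H(y))=O(1/y)$. So replacing $\gamma(\psi(y))$ by $\gamma(0)$ changes (13) by $O(1)$, and
$$\Sigma_\lambda(0)=\gamma(0)^{-1}\log(1/\lambda)+O(1).$$

*Part (ii).* Put $d'=d/(d-1)$ and $c=Q(d-1)$. As $y\downarrow0$, we have $-H(y)\sim c\,(y/d)^{d'}$ and $\alpha_y\to Q\,\mathbf E[W^2]/2$. Also $H<0$ on $(0,\bar y]$. Substitute $y=d(\lambda/c)^{1/d'}t$ in (13). Dominated convergence and $\int_0^\infty(1+t^{d'})^{-1}dt=\pi/(d'\sin(\pi/d))$ give
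$$\Sigma_\lambda(0)\sim\frac{\pi\,\mathbf E[W^2]}{2\sin(\pi/d)}\Big(\frac c\lambda\Big)^{1/d}.$$

*Part (iii).* Put $y^*=g'(a^*)\in(0,\bar y)$ and $h=Q\bar F(a^*)/(2g''(a^*))$. Then $\lambda_\infty-H(y)\sim h(y-y^*)^2$ as $y\to y^*$, and the two sides are comparable on $[0,\bar y]$.

Let $\epsilon=\hat\ell+H-\lambda_\infty$. By (10) and (20),
$$\epsilon'(y)=-\theta\,\mathbf E[Z_{\psi(y)}]-\theta y\,\hat S'(y).\tag{33}$$
So $\epsilon$ varies by at most $\theta\bar y(B+\bar s)=O(\bar s^{-2})$. We have $\epsilon(y^*)>0$. If $\min\epsilon>0$, the integral condition in (10) gives $\bar s=O((\min\epsilon)^{-1/2})$. Hence $\sup|\epsilon|=O(\bar s^{-2})$.

For large fixed $T$, it follows that $\hat\ell(y)$ is comparable to $(y-y^*)^2$ when $|y-y^*|\ge T/\bar s$. So, for large $\bar s$, both $\hat S(y^*+T/\bar s)$ and $\bar s-\hat S(y^*-T/\bar s)$ are comparable to $\bar s/T$, with constants independent of $T$. The decreasing functions
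$$\zeta(t)=\bar s\,\big(\hat S^{-1}(t\bar s)-y^*\big)$$
are therefore uniformly bounded on compact subsets of $(0,1)$. Every limit of these functions tends to $+\infty$ at $0$ and to $-\infty$ at $1$.

By (11), $-\alpha_y\zeta'(t)=\bar s^2\hat\ell(y)$ at $y=\hat S^{-1}(t\bar s)$. On compact subsets of $(0,1)$ the roots $\gamma_\pm$ tend to $0$, so (23) gives $\alpha_y\to\alpha^*=Q\bar F(a^*)\varsigma/2$. By (33), every subsequence has a further subsequence along which $\zeta$ converges locally uniformly to a solution of
$$-\alpha^*\zeta'=\epsilon_0-\tau y^*t+h\zeta^2,$$
for some constant $\epsilon_0$.

For such a limit, $f=\exp\big(\frac h{\alpha^*}\int\zeta\big)$ is positive and solves $-Af''+\tau y^*tf=\epsilon_0f$, since $A=(\alpha^*)^2/h$. It extends smoothly to $[0,1]$, and it vanishes at both ends because $f'/f$ is unbounded there. So $f$ is the positive Dirichlet eigenfunction, which is unique up to a factor. The whole family therefore converges to $(\alpha^*/h)f'/f$.

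By Theorem 3, $\bar s\,(v(t\bar s+O(1))-y^*)$ has the same limit. Finally, Theorem 2 gives $\phi(p)=\psi(v(p+\phi(p)))$ for $0\le p\le\bar s$, and $\psi'(y^*)\,\alpha^*/h=\varsigma$. ∎

## References

[1] A. ParandehGheibi, M. Roozbehani, A. Ozdaglar, and M. A. Dahleh, "The reliability value of storage in a volatile environment," arXiv:1109.6505, 2011.

[2] A. ParandehGheibi, M. Roozbehani, M. A. Dahleh, and A. Ozdaglar, "The value of storage in securing reliability and mitigating risk in energy systems," *Energy Systems*, vol. 6, no. 1, pp. 129–152, 2015.

[3] B. Ata, J. M. Harrison, and L. A. Shepp, "Drift rate control of a Brownian processing system," *Annals of Applied Probability*, vol. 15, no. 2, pp. 1145–1160, 2005.

[4] A. Cohen and V. R. Young, "Optimal dividend problem: Asymptotic analysis," arXiv:2007.10834, 2020.

[5] M. Abeille, B. Bouchard, and L. Croissant, "Diffusive limit approximation of pure jump optimal ergodic control problems," arXiv:2209.15284, 2022.

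[6] A. Braverman, I. Gurvich, and J. Huang, "On the Taylor expansion of value functions," arXiv:1804.05011, 2018.

[7] D. L. Scharfetter and H. K. Gummel, "Large-signal analysis of a silicon Read diode oscillator," *IEEE Transactions on Electron Devices*, vol. 16, no. 1, pp. 64–77, 1969.

[8] S. Asmussen and H. Albrecher, *Ruin Probabilities*, 2nd ed. World Scientific, 2010.

[9] P. Glasserman, "Bounds and asymptotics for planning critical safety stocks," *Operations Research*, vol. 45, no. 2, pp. 244–257, 1997.

[10] A. Y. Ha, "Inventory rationing in a make-to-stock production system with several demand classes and lost sales," *Management Science*, vol. 43, no. 8, pp. 1093–1103, 1997.

[11] P. Q. Hanser, "Resource adequacy with renewables and storage, Part I: An exact decomposition of loss-of-load hours and expected energy not served," arXiv:2611.41248, 2026.

[12] Y. Wang, A. Zibaeenejad, Y. Jing, and J. Chen, "On the optimality of the greedy policy for battery limited energy harvesting communications," arXiv:1909.07895, 2019.

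[13] R. Srivastava and C. E. Koksal, "Basic performance limits and tradeoffs in energy harvesting sensor nodes with finite data and energy storage," arXiv:1009.0569, 2010.
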